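# On Exact Inference after Arbitrary Bandit Algorithms: Two Arms versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald inference from multi-armed bandit data is justified when the sampling algorithm is *stable* in the sense of Lai and Wei. Under a minimax-optimal algorithm an arm is stable on some instances and unstable on others, and the analyst does not know which case applies. We ask whether a single test can be valid on all instances and as efficient as the Wald test on the stable ones.

With two arms the answer is yes, for every algorithm. We construct a p-value for an arm mean that is exactly uniform at every horizon, whatever the rewards of the other arm, and that agrees asymptotically with the Wald p-value under stability. Exactness requires a null hypothesis that specifies the law of the tested arm. For algorithms that are monotone in the sample mean, including the whole MOSS family and Gaussian Thompson sampling, we also prove uniform asymptotic exactness when this law is unknown.

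With three arms the answer is no. We construct a minimax-optimal algorithm under which every valid test is powerless on some stable instances, even against alternatives $\frac12\sqrt{\log\log T}$ standard errors away.

## 1 Introduction

Bandit algorithms steer an experiment toward the arms that appear best. When the experiment ends, the same data are often used to assess the individual arms. This is difficult because the sample size of each arm depends on its own rewards.

Consider $K$ arms and a horizon $T$. At round $t$ the algorithm chooses an arm $A_t$ using the past and an independent random seed $\omega$. The $k$-th pull of arm $a$ yields the reward $X_{a,k}$, with mean $\mu_a$. Let $n_{a,t}$ and $\widehat\mu_{a,t}$ be the number of pulls and the sample mean of arm $a$ after $t$ rounds. An algorithm is *minimax optimal* if its worst-case expected regret $\mathbb E\sum_{t\le T}(\max_a\mu_a-\mu_{A_t})$ is $O(\sqrt{KT})$. In asymptotic statements, the algorithm and the instance may depend on $T$.

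**Definition 1** (Lai and Wei, 1982). Arm $a$ is *stable* if there are non-random integers $n^*_T\to\infty$ such that $n_{a,T}/n^*_T\to1$ in probability.

We test $\mu_1=\theta$, and obtain confidence sets by inversion. If arm 1 is stable and has variance $\sigma^2$, the Wald p-value
$$
w(\theta)=2\Phi\Big(-\sqrt{n_{1,T}}\,\big|\widehat\mu_{1,T}-\theta\big|/\sigma\Big)\tag{1}
$$
is asymptotically uniform under the null.

Praharaj and Khamaru (2025) found that nine minimax-optimal algorithms are unstable when arms are tied, and their simulations show that Wald intervals then undercover. Chen and Lu (2026) proved that minimax optimality forces this instability. On the other hand, under any minimax-optimal algorithm with $K$ fixed, an arm that leads by much more than $T^{-1/2}$ is stable, by Markov's inequality. The justification for (1) therefore depends on the unknown instance. This leads to our question:

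> *Given the algorithm, is there a test that is valid on every instance and matches the Wald test on every stable one?*

One might try to calibrate (1) by simulation. Near a tie, however, its law depends on the other means at scale $T^{-1/2}$, so estimates of them cannot be plugged in. One could instead condition on the rewards of the other arms, but then many simulated runs ask for rewards that were never observed.

Our starting point is that, with two arms, the simulated runs are totally ordered by how many rewards of the other arm they use. We calibrate in this order, so that the runs which cannot be simulated are never needed.

### 1.1 Related Work

Stability of UCB was established by Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). Halder et al. (2026) enforce stability by regularization, at a polylogarithmic cost in regret. Wang et al. (2026) show that the standardized bias under UCB-1 can decay as slowly as $1/\sqrt{\log T}$, and they name inference in unstable regimes as a direction for further work. Han (2026) derives non-normal limits for the particular case of Thompson sampling.

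The closest work is Cho et al. (2025). They show that plug-in simulation fails, and simulate with upwardly biased nuisance means instead. Their guarantee is a pointwise asymptotic upper bound on the size, proved for three types of design. Ours is an equality at every horizon and holds for every two-armed design.

Other approaches avoid stability in different ways:

- Adaptive weighting (Hadad et al., 2021) needs positive assignment probabilities.
- Variance spending (Fisher, 1998) is exact for Gaussian rewards, but fixes its weights before the final sample size is known.
- Conditional inference (Chen and Andrews, 2023) sets aside the information in the allocation.
- Randomization tests (Nair and Janson, 2023) address invariance hypotheses, such as the absence of any treatment effect.
- Maximizing a p-value over nuisance parameters (Berger and Boos, 1994; Dufour, 2006) needs a model for every arm and is conservative.
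- Time-uniform bounds (Howard et al., 2021) hold for all algorithms but are wider than Wald intervals.

Our construction uses three familiar devices: Monte Carlo testing (Dwass, 1957), replay of logged rewards (Li et al., 2011; Meng et al., 2026), and a variant of the parking rule of Konheim and Weiss (1966). It can be viewed as error spending (Lan and DeMets, 1983) along the reward sequence of the *other* arm.

Our lower bound builds on the known costs of unspecified stopping rules (Farrell, 1964; Proschan and Hunsberger, 1995; Ramdas et al., 2020). The new point is that three arms impose this cost even when the algorithm is fully known.

### 1.2 Contributions

Section 2 describes the algorithms we cover, and Section 3 introduces the *replay p-value*. Section 4 contains four results.

- Theorem 1 shows that the replay p-value is exactly uniform. It also shows that replay alters a given nominal p-value at most three times as much as an oracle must, up to Monte Carlo error.
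- Theorem 2 shows that the replay test has the efficiency of the Wald test at every stable instance.
- Theorem 3 extends these conclusions, asymptotically, to unknown sub-Gaussian reward laws.
- Theorem 4 shows that with three arms no test can, in general, be both valid and efficient under stability.

Theorem 1 is proved in Section 5, and the others in the appendices.

## 2 The Class of Algorithms

Write $X_k=X_{1,k}$ for the rewards of the tested arm, which are i.i.d. The analyst knows the algorithm and its seed.

**Assumption A.**

**(A1)** There is a sequence $Y=(Y_1,\dots,Y_T)$ of (arm, reward) pairs such that, whatever the rewards of arm 1, the $j$-th pull outside arm 1 produces $Y_j$. The pair $(Y,\omega)$ is independent of $(X_k)$.

**(A2)** Arm 1 is pulled at least once. For fixed $(Y,\omega)$, the indicator of $A_{t+1}=1$ is a function of $(t,n_{1,t},\widehat\mu_{1,t})$ that is nondecreasing in $\widehat\mu_{1,t}\in\mathbb R$.

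**Every two-armed algorithm satisfies (A1)**, with $Y$ the reward sequence of arm 2. The terms of $Y$ need not be independent, identically distributed or integrable.

For larger $K$, condition (A1) is a pathwise form of the "independence of irrelevant options" of Nie et al. (2018). It holds if each arm has an index computed from its own data and $T$, with ties broken by a fixed priority. In that case $Y$ is the record of the same rule run without arm 1.

Condition (A2) is needed only for Theorem 3. Table 1 lists examples, each started with one pull per arm. The nine MOSS-type rules are as defined in Praharaj and Khamaru (2025), and KL indices are extended to all real sample means by clipping.

**Table 1.** Algorithms covered by Assumption A.

| Algorithm | (A1) holds for | (A2) |
|---|---|---|
| MOSS, Vanilla-MOSS, KL-MOSS, KL-UCB++, KL-UCB-SWITCH, fixed-horizon UCB-1 | every $K$ | yes |
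| Anytime-MOSS, OC-UCB, ADA-UCB, Anytime KL-UCB-SWITCH, Gaussian Thompson sampling, $\epsilon$-greedy | $K=2$ | yes |
| Any other rule, including batched designs | $K=2$ | not in general |

When $K=2$, the seed need not have been stored. Let $\pi_t$ be the probability with which the algorithm would choose arm 1 at round $t$. Draw $\omega_t$ uniformly from $[0,\pi_t]$ if $A_t=1$, and from $(\pi_t,1]$ otherwise. This reconstructs a seed with the correct joint law for the rule "pull arm 1 if $\omega_t\le\pi_t$".

## 3 Inference in Multi-Armed Bandits via Replay

Suppose the null hypothesis states that $X_k\sim\nu$. A *nominal p-value* is any $[0,1]$-valued statistic of a run, possibly randomized, such as (1). It need not be valid. The following procedure makes it exact.

> **Algorithm 1: Replay p-value**
>
> **Input:** the observed run, the seed, the law $\nu$, a nominal p-value, and an integer $B\ge2$.
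>
> 1. Call the observed run *run 0*. It used $m_0=T-n_{1,T}$ terms of $Y$.
> 2. For $b=1,\dots,B-1$, rerun the bandit algorithm with the same seed, the recorded terms of $Y$, and fresh i.i.d. draws from $\nu$ for arm 1. Abandon the replay if it asks for $Y_{m_0+1}$. Otherwise let $m_b$ be the number of terms of $Y$ it used.
> 3. Each completed run, with nominal p-value $p_b$, requests the slot $s_b=\max\{1,\lceil Bp_b\rceil\}$ among slots $1,\dots,B$.
> 4. Process the completed runs in increasing order of $m_b$, breaking ties with independent uniform variables. Give each run the lowest free slot that is at least $s_b$. If there is none, give it the highest free slot.
>
> **Output:** $P^\star=(\text{slot of run }0)/B$.

The cost is at most $B$ simulations of the experiment. Nothing about the other arms is estimated.

For illustration, take $B=5$, $m_0=40$ and $p_0=0.3$, so that run 0 requests slot 2. Suppose two replays are abandoned. The other two use 31 and 35 terms of $Y$ and have nominal p-values $0.05$ and $0.12$. Both request slot 1, and they receive slots 1 and 2. Run 0 is pushed to slot 3, giving $P^\star=3/5$.

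## 4 Exactness, Efficiency and Their Limits

### 4.1 Exactness

Let $\mathcal G=\sigma(Y,\omega)$ and $\Gamma=\{1/B,2/B,\dots,1\}$. We measure the miscalibration of the nominal p-value, and its disagreement with another p-value $Q$, by
$$
\delta=\max_{\alpha\in\Gamma}\big|\mathrm P(p_0\le\alpha\mid\mathcal G)-\alpha\big|,
\qquad
D(Q)=\max_{\alpha\in\Gamma}\mathrm P\big(\mathbb I\{Q\le\alpha\}\ne\mathbb I\{p_0\le\alpha\}\mid\mathcal G\big).
$$

> **Theorem 1.** Assume (A1) and let $X_k\sim\nu$. For every $T$, every $B\ge2$ and every nominal p-value:
>
> (a) $\mathrm P(P^\star\le\alpha\mid\mathcal G)=\alpha$ for all $\alpha\in\Gamma$.
>
> (b) $D(P^\star)\le3\delta+4/\sqrt B$. Conversely, any $Q$ with property (a) has $D(Q)\ge\delta$, even if it uses the unobserved terms of $Y$.

For a family $(\nu_\theta)$ indexed by its mean, such as Bernoulli or $N(\theta,1)$, let $P^\star(\theta)$ be the output for $\nu=\nu_\theta$.

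**Corollary 1.** *Suppose the law of arm 1 belongs to $(\nu_\theta)$, and let $\alpha\in\Gamma$. After any two-armed algorithm, the set $\{\theta:P^\star(\theta)>\alpha\}$ contains $\mu_1$ with probability exactly $1-\alpha$, for every horizon and every law of arm 2.*

In particular, exact inference is available for all nine algorithms in the two-armed experiments of Praharaj and Khamaru (2025). The algorithms are not modified, so their regret is unchanged.

### 4.2 Efficiency

Let $(\nu_\theta)$ be a natural exponential family of 1-sub-Gaussian laws, indexed by the mean. In (1), take $\sigma^2$ to be the variance of $\nu_\theta$.

To secure power against distant alternatives, we reserve the lowest slots for runs with overwhelming evidence. Fix $\beta\in\Gamma\setminus\{1\}$ and put $j=\lfloor\log_2(T/n_{1,T})\rfloor$. Call a run *extreme* if $n_{1,T}\ge1$ and
$$
\sqrt{n_{1,T}}\,\big|\widehat\mu_{1,T}-\theta\big|\ \ge\ 2\sqrt{\log\big(4(j+1)(j+2)/\beta\big)}.\tag{2}
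$$
Use the nominal p-value $0$ for extreme runs and $\max\{w(\theta),\beta+1/B\}$ for all others, with $w=1$ if $n_{1,T}=0$. Theorem 1 applies to this choice.

> **Theorem 2.** Assume (A1).
>
> (a) Given any extreme observed run, $P^\star(\theta)\le\beta$ with probability at least $1-e^{-\beta B/6}$.
>
> (b) Let $B\to\infty$ and $\beta\to0$. Suppose arm 1 has law $\nu_{\mu_1}$ and is stable, and that $\mu_1$ converges to an interior point of the mean range. Then, for every sequence $\theta_T=\mu_1+O(1/\sqrt{n_T^*})$,
> $$P^\star(\theta_T)-w(\theta_T)\to0\quad\text{in probability}.$$

At a stable instance, the replay test thus has the local power of the z-test on $n_T^*$ i.i.d. observations. It achieves this without knowing $n^*_T$, or whether stability holds.

Part (a) applies at unstable instances too. For fixed $\beta$ and $n_{1,T}\asymp T$, it shows that values more than a constant multiple of $T^{-1/2}$ from the sample mean are rejected with high probability.

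### 4.3 Unknown reward distributions

Now suppose that the rewards of arm 1 are 1-sub-Gaussian with an unknown law and variance $\sigma^2>0$. Choose an integer $M\ge2$ with $M^3\le T$, and modify Algorithm 1 as follows.

1. Draw $r$ uniformly from $\{M^2,2M^2,\dots,M^3\}$. If $n_{1,T}<r$, output a uniform draw from $\Gamma$.
2. Otherwise let $\widehat\sigma$ be the sample standard deviation of $X_1,\dots,X_r$, replaced by 1 if it is zero. Each replay keeps these $r$ rewards and continues with i.i.d. $N(\theta,\widehat\sigma^2)$ draws.
3. Use the nominal p-value $((B-1)w+\xi)/B$. Here $w$ is (1) computed with $\widehat\sigma$, and each run has its own independent uniform variable $\xi$.

> **Theorem 3.** Assume (A1) and (A2), fix the law of $X_1-\mu_1$, and let $\theta=\mu_1$.
>
> (a) For a constant $C$ depending only on this law,
> $$\max_{\alpha\in\Gamma}\big|\mathrm P(P^\star\le\alpha\mid\mathcal G)-\alpha\big|\le\frac{CB\log^2T}{\sqrt M}.$$
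>
> (b) Suppose this bound tends to zero, $B\to\infty$, and arm 1 is stable with $n_T^*/M^3\to\infty$. Then $P^\star-w(\theta)\to0$ in probability. The same holds under alternatives for which the law of $X_1,\dots,X_{2n^*_T}$ is contiguous to its null law.

The bound in (a) is uniform over the algorithm, the gaps and the rewards of the other arms. It tends to zero for $B\asymp\log T$ and $M\asymp\log^7T$. Part (b) then requires only polylogarithmically many pulls, and forcing this many initial pulls preserves minimax optimality. Rejecting extreme runs as well adds at most $\beta/2$ to the size.

### 4.4 Three arms

Let arm 1 be $N(\theta,1)$, and let arms 2 and 3 have i.i.d. rewards from unknown laws on $[0,1]$. Call a test of $\theta=0$ *valid* if its size is at most $\alpha$ for all such laws. The test may be randomized and may use full knowledge of the algorithm.

> **Theorem 4.** There is a deterministic three-armed algorithm with the following properties.
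>
> (a) Its regret is $O(\sqrt T)$, uniformly over 1-sub-Gaussian instances with means in $[-1,1]$.
>
> (b) Let $\phi_T$ be any valid tests, and let $|h_T|\le\frac12\sqrt{\log\log T}$. Then there are integers $n^*_T$ and instances with $\theta=h_T/\sqrt{n_T^*}$ on which all three arms are stable, $\mathrm P(n_{1,T}=n_T^*)\to1$, and
> $$\limsup_{T\to\infty}\mathbb E\,\phi_T\le\alpha .$$

When $|h_T|\to\infty$, the power of the Wald test tends to one on these instances, while the valid test does asymptotically no better than ignoring the data. The order $\sqrt{\log\log T}$ is sharp, because the test (2) is valid for every algorithm.

## 5 Proof of Theorem 1

The proof has two steps. First we show that the abandoned replays are irrelevant, which restores exchangeability. Then we bound the number of runs that the slot rule moves across any given level. The second step uses a deterministic lemma.

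**Lemma 1.** *Let $B$ runs with requests $s_b\in\{1,\dots,B\}$ be processed in any order by the rule of Algorithm 1, and let $\pi_b$ be the assigned slots. Put $C_j=\#\{b:s_b\le j\}-j$ for $0\le j\le B$. Then, for every $j$,*
$$
\#\big\{b:\mathbb I\{s_b\le j\}\ne\mathbb I\{\pi_b\le j\}\big\}\le3\max_i|C_i| .
$$

*Proof.* Let $u=\#\{b:s_b\le j<\pi_b\}$ and $d=\#\{b:\pi_b\le j<s_b\}$. Each slot is used exactly once, so $u-d=C_j$. We claim that
$$
u\le C_j-C_i\quad\text{for some }i\le j.\tag{3}
$$
If $u=0$, take $i=j$. Otherwise consider the moment when the last run counted by $u$ is placed. Let $i$ be the largest slot not exceeding $j$ that is then free, with $i=0$ if there is none.

Until this placement, some slot above $j$ was always free. So no run has been moved downward into a slot at most $j$. Also, no run with request at most $i$ has gone past slot $i$, since that slot is still free.

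It follows that the $j-i$ occupants of slots $i+1,\dots,j$, and the $u$ runs moved above $j$, all have requests in $(i,j]$. There are $C_j-C_i+j-i$ such requests in total, which proves (3).

Finally, $u+d=2u-C_j\le C_j-2C_i$. ∎

**Part (a).** For the proof, complete every abandoned replay using the unobserved terms of $Y$, and assign slots to all $B$ runs. The abandoned replays are exactly those with $m_b>m_0$. They are processed after run 0, so its slot $\pi_0=BP^\star$ does not change.

By (A1), every run is the same $\mathcal G$-measurable function of its own arm-1 rewards. Given $\mathcal G$, the $B$ runs and their auxiliary variables are therefore i.i.d. The slot rule does not use the labels of the runs, so $\pi_0,\dots,\pi_{B-1}$ have the same conditional law. These slots form a permutation of $1,\dots,B$, so that law is uniform.

**Part (b).** Let $\widehat F$ be the empirical distribution function of $p_0,\dots,p_{B-1}$. Then $C_0=0$ and $C_j/B=\widehat F(j/B)-j/B$ for $j\ge1$. Exchangeability and Lemma 1 give
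$$
D(P^\star)\le3\,\mathbb E\Big[\max_{\alpha\in\Gamma}|\widehat F(\alpha)-\alpha|\ \Big|\ \mathcal G\Big].
$$
For $B$ i.i.d. variables with distribution function $F$, Massart (1990) shows that $\mathrm P(\|\widehat F-F\|_\infty>x)\le2e^{-2Bx^2}$. Integrating over $x$ yields
$$
D(P^\star)\le3\delta+3\sqrt{\pi/(2B)}\le3\delta+4/\sqrt B .
$$

For the converse, two tests disagree with probability at least the difference of their rejection probabilities. Hence $D(Q)\ge\delta$. ∎

The proof uses only that the runs are conditionally i.i.d. It remains valid for any larger $\sigma$-field $\mathcal G$ with this property, a fact we use in Appendix B.

## 6 Discussion

Minimax optimality rules out stability at ties, but it does not rule out exact inference. After any two-armed experiment, replay gives an exact test of a simple null for one arm, with no loss of local power where the Wald test was justified by stability. With three arms, the parts of the data seen by different runs need not be nested, and Theorem 4 shows that no other method can overcome this in general.

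Several questions remain open.

- The algorithm and reward laws in Theorem 4 are artificial. We do not know whether Anytime-MOSS or Thompson sampling with $K\ge3$ admits an exact test with the efficiency of Theorem 2.
- We do not claim optimal power on unstable instances, and the confidence sets need not be intervals.
- The exponents in Theorem 3 have not been optimized, and we report no numerical experiments.

## Appendix A: Proof of Theorem 2

**Part (a).** Let $S_n$ be the centered partial sums of the rewards drawn for one replay. The integers $n$ with $\lfloor\log_2(T/n)\rfloor=j$ satisfy $T2^{-j-1}<n\le T2^{-j}$. The sub-Gaussian maximal inequality states that $\mathrm P(\max_{n\le k}|S_n|\ge x)\le2e^{-x^2/(2k)}$. So the boundary (2) is crossed at one of these $n$ with probability at most $\beta/(2(j+1)(j+2))$. Summing over $j\ge0$ gives $\beta/2$.

These crossing events are independent across replays and independent of the observed run. By Chernoff's bound, fewer than $\beta B$ replays are extreme with probability at least $1-e^{-\beta B/6}$.

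An extreme run 0 takes the lowest free slot. Suppose this slot exceeds $\beta B$. Then slots $1,\dots,\beta B$ were filled while a higher slot was free, so none was filled by a downward move. Their occupants requested slots at most $\beta B$, and are therefore $\beta B$ extreme replays. ∎

For part (b) we use the following consequence of Theorem 1.

**Lemma 2.** *In the setting of Theorem 1, let $B\to\infty$. Suppose $p_0-U\to0$ in probability, where $U$ is independent of $\mathcal G$ and converges in law to the uniform distribution. Then $P^\star-p_0\to0$ in probability.*

*Proof.* For every $\gamma>0$,
$$
\delta\le\sup_{u\in[0,1]}|\mathrm P(U\le u)-u|+\gamma+\mathrm P(|p_0-U|>\gamma\mid\mathcal G).
$$
Hence $\mathbb E\delta\to0$. The integer $|BP^\star-s_0|$ counts the levels in $\Gamma$ at which $P^\star$ and $p_0$ disagree. Theorem 1(b) therefore gives $\mathbb E|P^\star-p_0|\le3\mathbb E\delta+4/\sqrt B+1/B$. ∎

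**Part (b).** Write $n^*=n^*_T$. By local asymptotic normality, the laws of $X_1,\dots,X_{2n^*}$ under $\mu_1$ and $\theta_T$ are mutually contiguous. The event $\{n_{1,T}\le2n^*\}$ depends on arm 1 only through these rewards. On that event, so do the observed run and $P^\star(\theta_T)$. Both stability and the conclusion therefore transfer between the two laws, and we may assume $\mu_1=\theta_T$.

We now argue as in Anscombe (1952). Let $S_k=\sum_{i\le k}(X_i-\theta_T)$. For $\eta\in(0,1)$, Kolmogorov's inequality gives
$$
\mathrm P\Big(\max_{|k-n^*|\le\eta n^*}|S_k-S_{n^*}|>x\sqrt{n^*}\Big)\le2\eta/x^2 .\tag{4}
$$
Together with stability, this shows that $w(\theta_T)-U\to0$ in probability, where
$$
U=2\Phi\big(-|S_{n^*}|/(\sigma\sqrt{n^*})\big).
$$
The variable $U$ is independent of $\mathcal G$, and it is asymptotically uniform by the central limit theorem.

Run 0 is extreme with probability at most $\beta/2$. Otherwise $|p_0-w(\theta_T)|\le\beta+1/B$. Lemma 2 completes the proof. ∎

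## Appendix B: Proof of Theorem 3

We couple the observed run with a *twin* that is exactly exchangeable with the replays. We then show that, with high probability, the two request the same slot and have the same position in the processing order.

**Notation.** Condition on $(Y,\omega)$. Put $L=\log T$, $\ell=M^2$, $S_k=\sum_{i\le k}(X_i-\mu_1)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. Constants depend only on the law of $X_1-\mu_1$. We may assume that $T$ is large and $M\ge L^4$, since otherwise (a) is trivial.

If $n_{1,T}<r$, replays that share $X_1,\dots,X_r$ coincide with run 0, and its slot is uniform by symmetry. This agrees with step 1 of the modified procedure, so that case needs no separate treatment.

Let $N(s)\in\{1,\dots,T\}$ be the final count of arm 1 when its centered partial sums are $s=(s_1,\dots,s_T)$. Then
$$
s\le s'\text{ coordinatewise}\quad\Longrightarrow\quad N(s)\le N(s').\tag{5}
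$$
Indeed, each count grows by at most one per round. Whenever the two counts are equal, (A2) shows that the second run pulls arm 1 if the first does.

### Step 1: The twin

We use the theorem of Komlós et al. (1976). It states that an i.i.d. centered walk with an exponential moment and step variance $\sigma^2$ can be coupled with a standard Gaussian walk $W$ as follows. With probability at least $1-1/T$, the walk stays within $C\log T$ of $\sigma W$ for $T$ steps.

Given $r$, apply this to $X_{r+1},X_{r+2},\dots$, independently of $\mathcal F_r$. Define the twin path by
$$
S'_k=S_k\quad(k\le r),\qquad S'_k=S_r+\widehat\sigma W_{k-r}\quad(k>r).
$$
Give the twin the auxiliary uniform variables of run 0. Let $P'$ be the output when the twin replaces run 0. Given $\mathcal G'=\sigma(Y,\omega,r,X_1,\dots,X_r)$, the twin and the replays are i.i.d. So $P'$ is exactly uniform on $\Gamma$, by Theorem 1.

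Put $h_k=C_0L\sqrt{k/r}\;\mathbb I\{k>r\}$. For a suitable $C_0$, there is an event $\mathcal E$ of probability at least $1-C/T$ on which, for all $j,k\le T$,
$$
\widehat\sigma\ge\frac\sigma2,\qquad|S'_k-S_k|\le h_k,\qquad
\Big|\frac{S_k}{\sqrt k}-\frac{S_j}{\sqrt j}\Big|\le\sqrt{6L\,|\log(k/j)|}.\tag{6}
$$
The first two bounds follow from the coupling, Bernstein's bound $|\widehat\sigma-\sigma|\le C\sqrt{L/r}$, and the Gaussian bound $|W_k|\le2\sqrt{kL}$. For the third, when $j<k$ the difference is sub-Gaussian with variance proxy $2-2\sqrt{j/k}\le\log(k/j)$, and we take a union bound.

Write $N=N(S)$, $N'=N(S')$ and $N^\pm=N(S\pm h)$. By (5), $N^-\le N\le N^+$ always, and $N^-\le N'\le N^+$ on $\mathcal E$.

### Step 2: Small shifts rarely move the count across a given point

**Lemma 3.** *With $\varepsilon=CL^{3/2}/M$, for each possible value of $r$ and each integer $n$,*
$$
\mathrm P(N^-<n\le N^+\mid\mathcal F_{r-\ell})\le\varepsilon .
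$$

*Proof.* For a large constant $A$, set
$$
\eta_i=AL/\ell\quad(r-\ell<i\le r),\qquad\eta_i=AL/\sqrt{ri}\quad(r<i\le T).
$$
Independently for each such $i$, with probability $\eta_i$ replace $X_i$ by $\max(X_i,X_i'')$, where $X''_i$ is an independent copy. Let $\widetilde S\ge S$ be the resulting path.

Since $\sigma>0$, there is $c>0$ with $\mathrm P(X_i''-X_i\ge c)\ge c$. For $k>r$,
$$
\sum_{r-\ell<i\le k}\eta_i\ge AL\Big(1+\frac{k-r}{\sqrt{rk}}\Big)\ge AL\sqrt{k/r}.
$$
By Chernoff's bound, $\widetilde S_k-S_k\ge\frac12c^2AL\sqrt{k/r}$ except with probability $e^{-cAL/8}$. For large $A$, it follows that $\widetilde S\ge S+h$ with probability at least $1-1/T$, also conditionally on $\mathcal F_{r-\ell}$.

The law of $\max(X_i,X_i'')$ has a density in $[0,2]$ relative to that of $X_i$. The modified reward thus has a density in $[1-\eta_i,1+\eta_i]$, and Kullback–Leibler divergence at most $\eta_i^2$. Moreover $\sum_i\eta_i^2\le A^2L^2(1+L)/\ell$. By Pinsker's inequality, the conditional laws of $S$ and $\widetilde S$ are within $CL^{3/2}/M$ in total variation.

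Using (5), we obtain
$$
\mathrm P(N^+\ge n\mid\mathcal F_{r-\ell})\le\mathrm P(N\ge n\mid\mathcal F_{r-\ell})+\varepsilon/2 .
$$
The same argument with minima gives $\mathrm P(N^-\ge n\mid\mathcal F_{r-\ell})\ge\mathrm P(N\ge n\mid\mathcal F_{r-\ell})-\varepsilon/2$. Subtracting proves the lemma. ∎

The replays share all of $\mathcal F_r$, so we need a similar bound conditionally on $\mathcal F_r$. This is the reason for choosing $r$ at random. The argument is a version of the information-pinning device (Montanari, 2008).

**Lemma 4.** *Averaging also over $r$,*
$$
\mathbb E\max_n\mathrm P(N^-<n\le N^+\mid r,\mathcal F_r)\le CL/\sqrt M .
$$

*Proof.* Let $\rho_k$ be the conditional law of $N$ given $\mathcal F_k$. The chain rule for mutual information gives
$$
\sum_{i=1}^M\mathbb E\,\mathrm{KL}(\rho_{i\ell},\rho_{(i-1)\ell})=I(N;X_1,\dots,X_{M\ell})\le L .
$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(\rho_r,\rho_{r-\ell})\le\sqrt{L/(2M)}$.

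Let $g=\lceil\varepsilon^{-1/2}\rceil$. For $1\le i\le g$, let $q_i$ be the smallest $i/g$-quantile of $\rho_{r-\ell}$. Partition the integers into the singletons $\{q_i\}$ and the remaining intervals. Each of these intervals has $\rho_{r-\ell}$-mass at most $1/g$.

Apply Lemma 3 at the points $q_i$ and $q_i+1$. It shows that $N^-$ and $N^+$ lie in different cells with probability at most $2g\varepsilon$.

If they lie in the same cell and $N^-<n\le N^+$, then the cell of $n$ is not a singleton and contains $N$. Given $r$ and $\mathcal F_r$, this has probability at most $1/g+\mathrm{TV}(\rho_r,\rho_{r-\ell})$, for every $n$.

The expectation in the lemma is thus at most $2g\varepsilon+1/g+\sqrt{L/(2M)}\le CL/\sqrt M$. ∎

### Step 3: Conclusion

*Processing order.* Consider a replay whose count is $n$. It can be ordered differently relative to run 0 and to the twin only if $N\ne N'$ and $n$ lies weakly between them. On $\mathcal E$, this puts $n$ or $n+1$ in $(N^-,N^+]$.

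Given $\mathcal G'$, the replay is independent of $N^\pm$. By Lemma 4, the probability that this happens for some replay is at most $CBL/\sqrt M$.

*Requested slot.* Lemma 3 gives
$$
\mathbb E\log\frac{N^+}{N^-}=\sum_{n=2}^T\log\frac n{n-1}\;\mathrm P(N^-<n\le N^+)\le\varepsilon L .
$$
Let $w$ and $w'$ be the Wald p-values of run 0 and the twin. On $\mathcal E$, (6) implies
$$
|w-w'|\le C\Big(L/\sqrt r+\sqrt{L\log(N^+/N^-)}\Big).
$$
Hence $\mathbb E|w-w'|\le CL^2/\sqrt M$. The two requests are $\lceil(B-1)w+\xi\rceil$ and $\lceil(B-1)w'+\xi\rceil$, so they differ with probability at most $B\,\mathbb E|w-w'|$.

Combining the two bounds gives $\mathrm P(P^\star\ne P')\le CBL^2/\sqrt M$, which proves (a).

For (b), put
$$
U=2\Phi\big(-|S_{n^*}-S_{M^3}|/(\sigma\sqrt{n^*})\big).
$$
This variable is independent of $\mathcal G'$ and asymptotically uniform. Stability, (4) and $\widehat\sigma\to\sigma$ give $w-U\to0$ in probability. We also have $w'-w\to0$. Lemma 2, applied to the twin, yields $P'-w'\to0$, and hence $P^\star-w\to0$. The statement for contiguous alternatives follows as in Appendix A. ∎

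## Appendix C: Proof of Theorem 4

The laws of arms 2 and 3 will jointly encode a stopping rule for arm 1. A run can decode this rule only along the branch it follows. A valid test must then be valid under all stopping rules at once, and this destroys its power at some fixed sample size.

Throughout, $T$ is large. Put
$$
d=\lfloor\sqrt{\log T}\rfloor,\quad m=\lfloor e^{\sqrt{\log T}/5}\rfloor,\quad
N_i=m+m^2+\dots+m^{i+1},\quad G=N_d,\quad t_0=\lceil\sqrt T\rceil .
$$
Then $Gm^d\le2m^{2d+1}=o(\sqrt T)$.

Consider the ordered $m$-ary tree of depth $d$. For a node $v$ other than the root, let $l_v$ and $r_v$ count the leaves to the left and to the right of its subtree. Define
$$
t_2(v)=t_0+Gl_v,\qquad t_3(v)=T-t_0-Gm^d+Gr_v .
$$
Both are nondecreasing along a branch. For $v$ of depth $i$, we have $N_i+t_2(v)+t_3(v)=N_i+T-Gm^{d-i}\le T$.

### Step 1: The algorithm

Fix a prime $q>T^3$. Consider vectors $(\xi,(y_u)_u)$ over the field $\mathbb F_q$, with one coordinate $y_u$ for each non-root node $u$. Fix an injective encoding of these vectors as numbers in $[0,1/4]$ for arm 2, and as numbers in $[3/4,1]$ for arm 3.

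The algorithm first pulls each arm $m$ times. Unless $\widehat\mu_3\ge3/4$ and $\max(\widehat\mu_1,\widehat\mu_2)\le1/2$, it runs MOSS afresh for the remaining rounds. If this screening is passed, it performs the following stages for $i=1,\dots,d$.

1. Pull arm 1 another $m^{i+1}$ times. Let $W_i$ be the sum of these rewards divided by $m^{(i+1)/2}$. Put $J_i=\lceil m\Phi(W_i)\rceil$, and let $v$ be the node $(J_1,\dots,J_i)$.
2. Bring the counts of arms 2 and 3 up to $t_2(v)$ and $t_3(v)$. For $a=2,3$, decode the rewards of arm $a$ and interpolate a polynomial $f_{a,v}$ of degree less than $t_a(v)$ through the pairs $(\xi,y_v)$.
3. If $i<d$, both interpolants exist uniquely, and $f_{2,v}(0)+f_{3,v}(0)=0$, go to the next stage. Otherwise *stop at $v$* and give all remaining pulls to arm 2.

We check (a). The screening costs $O(m)$ regret. MOSS, tuned for 1-sub-Gaussian rewards, has regret $O(\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

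If the screening is passed, arms 1 and 2 together receive at most $t_0+Gm^d=O(\sqrt T)$ pulls. This settles the case in which arm 3 is optimal. If arm 3 is not optimal, the screening is passed with probability at most $e^{-m/64}\le1/T$.

### Step 2: Hiding a stopping rule

Let $\tau\in\{1,\dots,d\}$ be a stopping time for $\mathcal J_i=\sigma(J_1,\dots,J_i)$. Label a node $u$ by $c(u)=1$ if $\tau$ stops at $u$ or at an ancestor of $u$, and by $c(u)=0$ otherwise.

We hide the labels by secret sharing (Shamir, 1979). Independently for each $u$, draw polynomials $f_{2,u}$ and $f_{3,u}$ of degrees less than $t_2(u)$ and $t_3(u)$, uniformly subject to
$$
f_{2,u}(0)+f_{3,u}(0)=c(u).
$$
Given these polynomials, each reward of arm $a$ encodes $(\xi,(f_{a,u}(\xi))_u)$ for a fresh uniform $\xi\in\mathbb F_q\setminus\{0\}$. This defines an i.i.d. instance. Let $\mathbb E_{\theta,\tau}$ denote expectation averaged over the polynomials.

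With probability $1-O(1/T)$, the first $T$ values of $\xi$ are distinct within each arm. For $|\theta|\le1/4$, the screening is passed with probability at least $1-e^{-m/32}$, and this event depends only on arm 1. When both events occur, the algorithm stops at stage $\tau$.

Suppose it stops at a node $v$ of depth $i$. The final counts are then
$$
n_{1,T}=N_i,\qquad n_{2,T}=t_0+G(m^d-r_v)-N_i,\qquad n_{3,T}=t_3(v).\tag{7}
$$

**Lemma 5.** *Condition on distinct values of $\xi$, and average over the polynomials. With the counts (7), the joint law of the observed rewards of arms 2 and 3 is the same for all rules $\tau$ that stop at $v$.*

*Proof.* For a uniform polynomial of degree less than $t$, the values at fewer than $t$ distinct nonzero points are uniform and independent of the value at zero. Each $f_{a,u}$ is marginally uniform. Hence the law of the observed $u$-coordinates is free of $c(u)$, unless both $n_{2,T}\ge t_2(u)$ and $n_{3,T}\ge t_3(u)$.

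By (7), these two inequalities imply $l_u<m^d-r_v$ and $r_u\le r_v$. The subtree of $u$ then contains the last leaf under $v$. So either $u$ is a proper ancestor of $v$ and has label 0, or it lies in the subtree of $v$ and has label 1. In both cases the label does not depend on $\tau$. Independence across nodes finishes the proof. ∎

For $x\in\mathbb R^{N_i}$ that passes the screening, consider runs with arm-1 rewards $x$ that stop at stage $i$. Let $\psi_i(x)\in[0,1]$ be the mean of $\phi_T$ over such runs, under the law in Lemma 5. Set $\psi_i(x)=0$ for other $x$, and write $\psi_i=\psi_i(X_1,\dots,X_{N_i})$.

The functions $\psi_i$ do not depend on $\tau$. Uniformly over $\tau$ and $|\theta|\le1/4$,
$$
\mathbb E_{\theta,\tau}\,\phi_T=\mathbb E_\theta\,\psi_\tau+o(1).\tag{8}
$$
Validity of $\phi_T$ therefore implies $\sup_\tau\mathbb E_0\psi_\tau\le\alpha+o(1)$.

### Step 3: A stage without power

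Put $V_i=\mathbb E_0[\psi_i\mid\mathcal J_i]$, and define its Snell envelope by
$$
R_d=V_d,\qquad R_i=\max\{V_i,\mathbb E_0[R_{i+1}\mid\mathcal J_i]\}\quad(1\le i<d),\qquad R_0=\mathbb E_0R_1 .
$$
This is a $[0,1]$-valued supermartingale, and $R_0=\sup_\tau\mathbb E_0V_\tau\le\alpha+o(1)$.

Let $\Delta_i=R_i-\mathbb E_0[R_i\mid\mathcal J_{i-1}]$. Since $1-R$ is a nonnegative submartingale,
$$
\mathbb E_0\Delta_i^2\le\mathbb E_0(1-R_i)^2-\mathbb E_0(1-R_{i-1})^2 .
$$
The right-hand sides sum to at most 1. Fix a stage $i$ with $\mathbb E_0\Delta_i^2\le1/d$, and set $h=h_T$, $n_T^*=N_i$ and $\theta=h/\sqrt{N_i}$.

The laws of the first $N_{i-1}$ rewards under $\theta$ and under $0$ differ in total variation by at most $|\theta|\sqrt{N_{i-1}}\le|h|/\sqrt m$.

The likelihood ratio $\Lambda$ of the rewards from stage $i$ is a monotone function of $W_i$, with $\mathbb E_0\Lambda^2\le e^{h^2}$. Let $\overline\Lambda=\mathbb E_0[\Lambda\mid J_i]$. The $m$ values of $J_i$ are equally likely under the null, and the oscillations of $\min(\Lambda,\sqrt m)$ over the corresponding bins sum to at most $\sqrt m$. Thus
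$$
\mathbb E_0|\Lambda-\overline\Lambda|\le m^{-1/2}+2\,\mathbb E_0(\Lambda-\sqrt m)^+\le3e^{h^2}/\sqrt m\to0 .
$$

Under the null, $\overline\Lambda$ has mean one and is independent of $\mathcal J_{i-1}$. Using the Cauchy–Schwarz inequality in the last step, we obtain
$$
\begin{aligned}
\mathbb E_\theta\psi_i&\le\mathbb E_0[\overline\Lambda V_i]+o(1)\\
&\le\mathbb E_0R_i+\mathbb E_0[\overline\Lambda\Delta_i]+o(1)\\
&\le\alpha+e^{h^2/2}/\sqrt d+o(1).
\end{aligned}
$$
Since $e^{h^2/2}\le(\log T)^{1/8}$ and $\sqrt d\sim(\log T)^{1/4}$, the last line is $\alpha+o(1)$.

Apply (8) with the constant rule $\tau\equiv i$. The power averaged over the polynomials is at most $\alpha+o(1)$, so the same holds for some fixed choice of polynomials. On that instance, (7) gives $\mathrm P(n_{1,T}=N_i)\to1$, together with $n_{2,T}/t_0\to1$ and $n_{3,T}/T\to1$ in probability. All three arms are stable, which proves (b). ∎
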